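# How Vague Can a G-Inverse Wishart Be? Propriety Thresholds for Bi-directed Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The G-Inverse Wishart is a conjugate prior for covariance matrices with prescribed zeros. For $m$ variables, it was defined with a factor $|\Sigma|^{-\nu/2}$, where $\nu>2m$. We study how far $\nu$ can be lowered before the prior becomes improper. For every graph with at least one edge, the threshold lies in $[\Delta+2,\Delta+2+c)$, where $\Delta$ is the maximum degree and $c$ is the largest overlap of two closed neighbourhoods. For fixed $\Delta\ge2$, it tends to $\Delta+2$ as the girth grows. For regular graphs, it exceeds $\Delta+2$ by at least $3/16$ of the average overlap. We find the exact threshold for forests, cycles and complete graphs minus a matching, and show that it need not be an integer. The threshold also determines the sample size at which a flat covariance prior gives an almost surely proper posterior. With no cycles of length three or four, this is $\Delta+3$ or $\Delta+4$, whatever the number of variables.

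**Keywords:** graphical models, covariance graphs, inverse Wishart, posterior propriety, matrix scaling

## 1. Contribution

Bi-directed graphs describe the dependence that remains after hidden common causes are marginalized. In the Gaussian case, a missing edge is a zero covariance. Silva and Ghahramani (2009) based Bayesian inference for these models on the G-Inverse Wishart, with density

$$p(\Sigma)\propto|\Sigma|^{-\nu/2}\exp\{-\tfrac12\operatorname{tr}(\Sigma^{-1}U)\},\qquad \nu=\delta+2m. \tag{1}$$

They require $\delta>0$, the condition inherited from the complete graph.

This condition is costly. Consider 1,000 variables, each with ten neighbours, in a graph with no cycles of length three or four. For diagonal $U$, each diagonal entry of $\Sigma^{-1}$ has a scaled chi-square prior with $\nu-12$ degrees of freedom (Section 2.2). Every $\delta>0$ therefore gives it a coefficient of variation below 3.2%. A vague prior in this family needs a much smaller exponent. We show that, in this example, (1) is proper at $\nu=14$ and improper at $\nu=12$.

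The contribution of this paper is a set of lower and upper bounds on the critical exponent, which coincide for several families of graphs. The main tool reduces convergence of the integral to a rank computation. It needs neither decomposability nor an ordering of the variables.

Section 2 gives definitions and earlier results. Section 3 gives lower bounds, and Section 4 derives the rank criterion and a general upper bound. Section 5 contains the sharp results. Section 6 treats flat priors in mixed graph models. Longer proofs are in the Appendix.

## 2. Basics of the G-Inverse Wishart and Related Work

We first put the normalizing constant in a convenient form, and then describe what is known about its convergence.

### 2.1 Notation and Terminology

Let $\mathcal G$ be a bi-directed graph on $V=\{1,\dots,m\}$. The *spouses* $sp(v)$ are the neighbours of $v$. Put $sp[v]=sp(v)\cup\{v\}$ and $d_v=|sp(v)|$. The two largest terms of the degree sequence are $\Delta\ge\Delta'$, and its average is $\bar d$. The *overlap* of $\mathcal G$ is

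$$c=\max_{u\ne v}|sp[u]\cap sp[v]|.$$

The *girth* is the length of a shortest cycle. Grids and hypercubes have $c=2$, as does every graph with an edge and girth at least five.

Let $\mathbb L$ be the space of symmetric matrices that vanish at the missing edges, with the Frobenius inner product. Its dimension $N$ satisfies $2N=\sum_v(2+d_v)$. Let $M^+(\mathcal G)$ be its positive definite cone. Integrals over $\Sigma$ use Lebesgue measure on $\mathbb L$. We write $\preceq$ for the semidefinite order and $\circ$ for the entrywise product. Unnamed constants may depend on $\mathcal G$.

### 2.2 The Threshold

Define

$$J_{\mathcal G}(\nu)=\int_{M^+(\mathcal G)}|I+\Sigma|^{-\nu/2}d\Sigma=\int_{\Sigma\succ I}|\Sigma|^{-\nu/2}d\Sigma,\qquad \nu^*(\mathcal G)=\inf\{\nu:J_{\mathcal G}(\nu)<\infty\}.$$

The function $J_{\mathcal G}$ is nonincreasing. For a positive diagonal matrix $D$, the substitution $\Sigma\to D^{1/2}\Sigma D^{1/2}$ gives

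$$\int_{M^+(\mathcal G)}|D+\Sigma|^{-\nu/2}d\Sigma=J_{\mathcal G}(\nu)\prod_vD_{vv}^{(2+d_v-\nu)/2}. \tag{2}$$

**Lemma 1** *For any $U\succ0$, the density (1) is proper if and only if $J_{\mathcal G}(\nu)<\infty$. This requires $\nu>\Delta+2$.*

**Proof:** On $\Sigma\succ I$, the exponential in (1) is at least $e^{-\operatorname{tr}U/2}$. So propriety implies $J_{\mathcal G}(\nu)<\infty$. Conversely, let $u$ be the least eigenvalue of $U$. The inequality $x^{-\nu/2}e^{-u/(2x)}\le C(1+x)^{-\nu/2}$, applied to each eigenvalue of $\Sigma$, shows that $J_{\mathcal G}(\nu)<\infty$ implies propriety. Finally, finiteness forces $\nu>0$. The left side of (2) is then strictly decreasing in each $D_{vv}$, so $\nu>2+d_v$. □

For diagonal $U$, the same substitution shows that the normalizing constant of (1) is proportional to $\prod_vU_{vv}^{(2+d_v-\nu)/2}$. Read as a Laplace transform, this says that $U_{vv}(\Sigma^{-1})_{vv}\sim\chi^2_{\nu-2-d_v}$, as used in Section 1.

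### 2.3 Related Work

The closest result is due to Khare and Rajaratnam (2011). They treat decomposable graphs, with a perfect elimination ordering and several shape parameters. Specialized to (1), their sufficient condition is

$$\nu>2+d_i+n_i\quad\text{for all }i, \tag{3}$$

where $n_i$ counts the spouses that follow $i$. They also show that it is necessary for *homogeneous* graphs, suitably ordered. These are the decomposable graphs with no induced path on four vertices.

The Jacobian computed by Silva and Ghahramani gives a short extension of the sufficient condition, proved in the Appendix.

**Proposition 2** *For any graph and any ordering, (3) implies $J_{\mathcal G}(\nu)<\infty$.*

On a regular graph, (3) reads $\nu>2\Delta+2$ for every ordering. This leaves a factor of almost two above Lemma 1, which we will remove when $c$ is small compared with $\Delta$.

For maximum likelihood, Drton et al. (2019) show that the likelihood of a connected bi-directed graph is almost surely unbounded with fewer than $m$ observations. Related thresholds arise in algebraic geometry, for vectors constrained to be orthogonal along the edges of a graph. Kapon (2019) has a bound resembling (3), and Xie (2026) has sharp results for complete graphs. Those thresholds concern the integer dimension of the vectors.

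Our proofs borrow three ideas. Scaling a matrix to make its diagonal constant follows Barthe (1998) and Forster (2002). The second-moment count in Theorem 8 follows the rank bounds for design matrices of Barak et al. (2011) and Dvir et al. (2014). The transversality used in Theorem 3 is the strong Arnold property, whose relation to connectivity was noted by van der Holst (2008).

## 3. Lower Bounds from Connectivity

Lemma 1 detects divergence caused by a single variable. The integral can also diverge near large matrices of deficient rank. A highly connected subgraph supplies many such matrices.

**Theorem 3** *If $\mathcal G$ has a $k$-connected subgraph, $k\ge1$, then $J_{\mathcal G}(\nu)=\infty$ whenever*

$$\nu\le\frac{2N-k(k+1)}{m-k}=\bar d+2+\frac{k(\bar d+1-k)}{m-k}. \tag{4}$$

*Consequently, every graph with an edge satisfies*

$$\nu^*(\mathcal G)\ge\bar d+2+\frac3{16}\cdot\frac{\bar d(\bar d+1)}{m-1}. \tag{5}$$

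The proof is in the Appendix. In a regular graph, $\Delta(\Delta+1)/(m-1)$ is the average of $|sp[u]\cap sp[v]|$ over pairs $u\ne v$. The threshold therefore exceeds $\Delta+2$ by at least $3/16$ of the *average* overlap. The next section bounds the excess by the *maximum* overlap.

## 4. Upper Bounds from Diagonal Scaling

Assume $m\ge2$. We will bound the volume of

$$\Omega_t=\{\Sigma\in\mathbb L:\Sigma\succ I,\ |\Sigma|\le t\},\qquad t\ge2.$$

To do so, we construct a map whose image has small volume and whose Jacobian is not too small anywhere on $\Omega_t$.

### 4.1 A Map with Bounded Range

For positive diagonal $D$, write $X_D=D^{-1/2}XD^{-1/2}$ and

$$Q_D=(I+\Sigma_D)^{-1}=D^{1/2}(D+\Sigma)^{-1}D^{1/2}.$$

Then $0\prec Q_D\prec I$. The derivative of $\Sigma\mapsto Q_D$ in direction $X$ is $-Q_DX_DQ_D$.

Let $\mathcal D_t$ consist of the diagonal matrices whose diagonal entries are powers of two in $[1/(4m),2mt]$. Define a self-adjoint operator $H_\Sigma$ on $\mathbb L$ by

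$$\langle X,H_\Sigma X\rangle=\sum_{D\in\mathcal D_t}\|Q_DX_DQ_D\|^2.$$

**Lemma 4** *(a) $\int_{M^+(\mathcal G)}(\det H_\Sigma)^{1/2}d\Sigma\le C(\log t)^{mN}$.*

*(b) If all $D_{vv}$ lie in $[1/(2m),2mt]$, then $\|Q_DX_DQ_D\|^2\le81\langle X,H_\Sigma X\rangle$ for all $X\in\mathbb L$.*

The proof is in the Appendix.

### 4.2 The Scaling Path

To bound $\det H_\Sigma$ from below, we move $D$ along a path adapted to $\Sigma$. Put $p_0=1/(2m)$ and $p_1=1-p_0$.

**Lemma 5** *Let $\Sigma\in\Omega_t$. There is a smooth path $D(p)=\operatorname{diag}(e^{x_v(p)})$, $p\in[p_0,p_1]$, such that $Q=Q_{D(p)}$ has all diagonal entries equal to $p$. Moreover:*

1. *the velocity $w=x'(p)$ is entrywise nonnegative, and $(Q\circ(I-Q))w=\mathbf 1$;*
2. *all $D_{vv}(p)$ lie in $[1/(2m),2mt]$;*
3. *$Q\preceq I/2$ at $p_0$, and $Q\succeq I/2$ at $p_1$.*

**Proof:** Let $f(x)=\log|\operatorname{diag}(e^{x_v})+\Sigma|$. Its gradient is the diagonal of $Q_D$. Its Hessian is $Q_D\circ(I-Q_D)$, which is positive definite by the Schur product theorem.

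The determinant is a combination of the terms $\exp(\sum_{v\in S}x_v)$, $S\subseteq V$, with positive coefficients. Taking $S=\{v:x_v>0\}$ shows that $f(x)-p\sum_vx_v\to\infty$ as $\|x\|\to\infty$. Let $x(p)$ be the unique minimizer. It is smooth by the implicit function theorem.

Differentiating $\nabla f(x(p))=p\mathbf 1$ gives the equation for $w$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse, so $w\ge0$.

The second claim follows from $p\le D_{vv}(\Sigma^{-1})_{vv}\le D_{vv}$ and $1-p\le\Sigma_{vv}/D_{vv}\le t/D_{vv}$. The third holds because $\operatorname{tr}Q=1/2$ at $p_0$ and $\operatorname{tr}(I-Q)=1/2$ at $p_1$. □

### 4.3 Critical Pairs

The path can move quickly only where $Q\circ(I-Q)$ is nearly singular. We now describe the limiting configurations.

Let $\mathcal Q$ be the closure of the set of matrices $(I+\Sigma)^{-1}$, $\Sigma\in M^+(\mathcal G)$, that have a constant diagonal $p\in[p_0,p_1]$. It is compact. A *critical pair* $(Q,T)$ consists of $Q\in\mathcal Q$ and a nonempty set $T\subseteq V$ such that

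$$Q_{T,T^c}=0\quad\text{and}\quad Q_{T,T}\text{ is an orthogonal projection.}$$

The projection has rank $p|T|$. Since $0<p<1$, we have $|T|\ge2$.

Split $\mathbb L=\mathbb L_1\oplus\mathbb L_2\oplus\mathbb L_3$ according to whether an entry has two, one or no indices in $T$. Let $\rho_i$ be the rank of $X\mapsto QXQ$ on $\mathbb L_i$. Define the *rate*

$$R(Q,T)=\frac{\sum_{v\in T}(2+d_v)-2\rho_1-\rho_2}{(1-p)|T|}, \tag{6}$$

and let $\theta$ be the supremum of $\Delta+2$ and the rates of all critical pairs.

We need two more self-adjoint operators on $\mathbb L$. Define $C_Q$ by $\langle X,C_QX\rangle=\|QXQ\|^2$. For $w\in\mathbb R^m$, let $W_w$ multiply the entry $X_{uv}$ by $w_u+w_v$.

**Lemma 6** *For each $\theta'>\theta$ there is $\Lambda>0$ such that, for all $Q\in\mathcal Q$ and all nonzero $w\ge0$,*

$$\operatorname{tr}\big[(I+\Lambda C_Q)^{-1}W_w\big]<\theta'(1-p)\|w\|_1+\Lambda\,\frac{w^{\mathsf T}(Q\circ(I-Q))w}{\|w\|_1}. \tag{7}$$

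**Proof:** By homogeneity, take $\|w\|_1=1$. The set of pairs $(Q,w)$ satisfying (7) is open and increases with $\Lambda$. By compactness, it suffices to find a $\Lambda$ for each pair.

This is immediate if the quadratic form on the right is positive. Suppose it is zero. We have

$$w^{\mathsf T}(Q\circ(I-Q))w=\sum_vw_v^2(Q-Q^2)_{vv}+\frac12\sum_{u,v}Q_{uv}^2(w_u-w_v)^2,$$

and $Q-Q^2\succeq0$. So every term vanishes, and each nonempty level set $T=\{v:w_v>s\}$, $s\ge0$, forms a critical pair with $Q$.

As $\Lambda\to\infty$, the operator $(I+\Lambda C_Q)^{-1}$ tends to the orthogonal projection $\Pi$ onto $\{X\in\mathbb L:QXQ=0\}$. For a level set $T$, this kernel splits along $\mathbb L_1,\mathbb L_2,\mathbb L_3$. On these spaces $W_{\mathbf 1_T}$ acts as $2,1,0$. Hence

$$\operatorname{tr}(\Pi W_{\mathbf 1_T})=2(\dim\mathbb L_1-\rho_1)+(\dim\mathbb L_2-\rho_2)=R(Q,T)(1-p)|T|.$$

Since $w$ is a nonnegative combination of the indicators of its level sets, $\operatorname{tr}(\Pi W_w)\le\theta(1-p)<\theta'(1-p)$. So (7) holds for large $\Lambda$. □

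Integrating this inequality along the path gives the criterion.

**Theorem 7** *For every graph with $m\ge2$, we have $\nu^*(\mathcal G)\le\theta$.*

**Proof:** Fix $\theta'>\theta$, take $\Lambda$ from Lemma 6, and let $\Sigma\in\Omega_t$. Constants below do not depend on $\Sigma$ or $t$. Let $S_p$ be the operator $X\mapsto X_{D(p)}$, and put

$$\phi(p)=\log\det(81\Lambda H_\Sigma+S_p^2),\qquad\psi(p)=\log|I+\Sigma_{D(p)}|.$$

We have $(S_p^2)'=-S_pW_wS_p$ and $\psi'=-(1-p)\|w\|_1$. By Lemma 4(b), $81H_\Sigma\succeq S_pC_QS_p$. Therefore

$$-\phi'=\operatorname{tr}\big[(81\Lambda H_\Sigma+S_p^2)^{-1}S_pW_wS_p\big]\le\operatorname{tr}\big[(I+\Lambda C_Q)^{-1}W_w\big]\le-\theta'\psi'+\Lambda.$$

The last step uses (7) and $(Q\circ(I-Q))w=\mathbf 1$. Since $\psi\ge0$, integration gives

$$\phi(p_0)\le\phi(p_1)+\theta'\psi(p_0)+\Lambda. \tag{8}$$

At $p_1$ we have $C_Q\succeq I/16$, so $S_{p_1}^2\preceq16\cdot81H_\Sigma$. Hence $\phi(p_1)\le\log\det H_\Sigma+C$.

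At $p_0$ we have $\Sigma_D\succeq I$. Writing $x=x(p_0)$,

$$\psi(p_0)\le m\log2+\log|\Sigma|-\sum_vx_v,\qquad \phi(p_0)\ge\log\det S_{p_0}^2=-\sum_v(2+d_v)x_v.$$

Substituting in (8),

$$\log\det H_\Sigma\ge-\theta'\log|\Sigma|+\sum_v(\theta'-2-d_v)x_v-C\ge-\theta'\log t-C',$$

because $\theta'>2+d_v$ and $x_v\ge-\log(2m)$. Lemma 4(a) now gives $\operatorname{vol}(\Omega_t)\le Ct^{\theta'/2}(\log t)^{mN}$. Summing over $t=2,4,8,\dots$ shows that $J_{\mathcal G}(\nu)<\infty$ for $\nu>\theta'$. □

### 4.4 Degree and Overlap

It remains to bound the rates. Regard the columns $q_v$ of $Q$ as linear forms, so that $QXQ$ is the quadratic form $\sum_{u,v}X_{uv}q_uq_v$. Then

$$\rho_1=\dim\operatorname{span}\{q_uq_v:u,v\in T,\ u\in sp[v]\},$$
$$\rho_2=\dim\operatorname{span}\{q_uq_v:u\in T,\ v\notin T,\ u\in sp(v)\}.$$

These ranks are large unless many neighbourhoods contain linearly dependent columns. Such dependencies force large off-diagonal entries, and a projection can contain only a limited amount of these. Making this quantitative gives the main result of the section.

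**Theorem 8** *Every graph with an edge satisfies*

$$\Delta+2\le\nu^*(\mathcal G)\le\max\Big\{\Delta+2,\ \frac{\Delta+\Delta'}2+2+\frac{c\Delta}{\Delta+1}\Big\}<\Delta+2+c.$$

The proof is in the Appendix.

### 4.5 Remarks

For a complete graph, the upper bound equals $2m$, the exact inverse Wishart threshold. If $\Delta-\Delta'\ge2c$, it equals the lower bound $\Delta+2$. For regular graphs whose maximum overlap is at most a fixed multiple of their average overlap, Theorems 3 and 8 determine $\nu^*-\Delta-2$ up to a constant factor.

## 5. Sharp Thresholds

Theorem 8 does not use the fact that members of $\mathcal Q$ are limits of matrices with sparse inverses. For cycles and graphs of large girth, this information gives finer results. Proofs not given here are in the Appendix.

### 5.1 Factorizations

Two graph operations can be handled by direct integration. In addition, $J_{\mathcal G}$ is the product of its values on the connected components.

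**Proposition 9** *Let $\nu>d_v+2$.*

*(a) Suppose $\mathcal G$ is the union of connected graphs $\mathcal G_1,\mathcal G_2$ that share only the vertex $v$. Then $J_{\mathcal G}(\nu)<\infty$ if and only if both $J_{\mathcal G_1}(\nu)$ and $J_{\mathcal G_2}(\nu)$ are finite.*

*(b) Suppose $v$ is adjacent to all other vertices. Then $J_{\mathcal G}(\nu)<\infty$ if and only if $J_{\mathcal G-v}(\nu-2)<\infty$.*

By (a), $\nu^*(\mathcal G)$ is the maximum of $\Delta+2$ and the thresholds of its biconnected components. In particular, a forest with an edge has $\nu^*=\max\{4,\Delta+2\}$.

### 5.2 Cycles and Nearly Complete Graphs

The lower bound (4) is exact in both a sparse and a dense family. Proposition 9 extends the conclusion to further graphs.

**Theorem 10** *(a) On the cycle with $m\ge3$ vertices, (1) is proper if and only if*

$$\nu>4+\frac2{m-2}.$$

*(b) On a complete graph with $j\ge1$ disjoint edges removed, (1) is proper if and only if*

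$$\delta>1-\min_{r\in\{1,2,\dots\}}\Big(r+\frac{2j}r\Big).$$

Thus the threshold need not be an integer. Nor is it determined by neighbourhoods of any fixed radius, since all long cycles look alike locally.

### 5.3 Graphs of Large Girth

By (5), no regular graph with an edge has threshold $\Delta+2$. Graphs without short cycles nevertheless come arbitrarily close, uniformly in their number of vertices.

**Theorem 11** *For every $\Delta\ge2$ and $\varepsilon>0$ there is $g(\Delta,\varepsilon)$ such that every graph with maximum degree $\Delta$ and girth at least $g(\Delta,\varepsilon)$ satisfies $\nu^*(\mathcal G)\le\Delta+2+\varepsilon$.*

### 5.4 Random Graphs

Priors over structures often include edges independently. For such graphs, the cause of divergence changes at edge probability about $m^{-1/3}$.

**Corollary 12** *Fix $0<a<1$ and include each edge independently with probability $m^{-a}$. With probability tending to one:*

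1. *if $a>1/3$, then $\nu^*(\mathcal G)=\Delta+2$;*
2. *if $a<1/3$, then $\nu^*(\mathcal G)-\Delta-2$ lies between two positive constant multiples of $m^{1-2a}$.*

**Proof:** Chernoff bounds show that, with probability tending to one, $c=O(m^{1-2a}+\log m)$ and all degrees are $m^{1-a}+O(\sqrt{m^{1-a}\log m})$. For $a<1/3$, the error in the degrees is $o(m^{1-2a})$, so the second claim follows from (5) and Theorem 8.

For any sequence $\alpha_m\to0$, we have $\Delta-\Delta'\ge\alpha_m\sqrt{m^{1-a}/\log m}$ with probability tending to one (Bollobás, 2001, Theorem 3.15). Take $\alpha_m=1/\log m$. For $a>1/3$ this gap exceeds $2c$, and Theorem 8 gives the first claim. □

## 6. Flat Priors in Gaussian Mixed Graph Models

Consider an acyclic directed mixed graph model $Y=BY+\alpha+\epsilon$, with $\epsilon\sim N(0,\Sigma)$ and bi-directed part $\mathcal G$. Give the free entries of $B$ and $\alpha$ proper Gaussian priors. Independently, give $\Sigma$ the flat prior on $M^+(\mathcal G)$. Let $n(\mathcal G)$ be the least integer $n$ with $J_{\mathcal G}(n)<\infty$.

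**Theorem 13** *With $n<n(\mathcal G)$ observations, the posterior is improper for every data set. With $n\ge n(\mathcal G)$, it is proper for Lebesgue-almost every data set. If $\mathcal G$ has an edge, then*

$$\Delta+3\le n(\mathcal G)\le\Delta+2+c.$$

*If $\Delta\ge2$ and the girth is at least $g(\Delta,1/2)$, then $n(\mathcal G)=\Delta+3$.*

**Proof:** By acyclicity, $|I-B|=1$. The likelihood is therefore the Gaussian density of the $m\times n$ residual matrix $E$. For fixed $B$ and $\alpha$, its integral over $\Sigma\succ I$ is at least $(2\pi)^{-mn/2}e^{-\|E\|^2/2}J_{\mathcal G}(n)$. This proves the first claim.

For the second, integrate the marginal likelihood over data matrices of norm at most $s$. For such data, $\|E\|\le r:=s\|I-B\|+\sqrt n\|\alpha\|$. We have

$$P_\Sigma(\|E\|\le r)\le e^{1/2}\,\mathbb E_\Sigma\, e^{-\|E\|^2/(2r^2)}=e^{1/2}|I+\Sigma/r^2|^{-n/2}.$$

The integral of the right side over $\Sigma$ is $e^{1/2}r^{2N}J_{\mathcal G}(n)$. This has finite expectation under the Gaussian priors. The marginal likelihood is thus locally integrable, and so finite almost everywhere.

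The bounds on $n(\mathcal G)$ follow from Lemma 1 and Theorems 8 and 11. □

In the example of Section 1, fourteen observations almost surely suffice and twelve never do. If that graph is connected, maximum likelihood needs at least 1,000.

## 7. Conclusion

The range of the G-Inverse Wishart extends from $\nu>2m$ to $\nu>\Delta+2+c\Delta/(\Delta+1)$, and never reaches $\nu=\Delta+2$. Between these limits, the threshold can depend on global features of the graph.

We have not found a formula for every graph. We also do not know whether girth five already forces $n(\mathcal G)=\Delta+3$ when $\Delta\ge2$, or whether $\nu^*(\mathcal G)$ can be computed in polynomial time.

## Appendix A. Proofs

**Proof of Proposition 2:** Let $\mathcal B_i$ and $\gamma_i$ be the coefficients and residual variance in the regression of $Y_i$ on $Y_1,\dots,Y_{i-1}$. The $\gamma_i$, together with the $d_i-n_i$ coefficients of the earlier spouses of each $i$, parameterize $M^+(\mathcal G)$. The Jacobian is $\prod_i|R_i|$, where $R_i$ is the covariance of the earlier spouses of $i$ given its earlier non-spouses (Silva and Ghahramani, 2009, Lemma 2).

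Factor $|R_i|$ into successive conditional variances. The factor for spouse $j$ conditions on at least $Y_1,\dots,Y_{j-1}$, so it is at most $\gamma_j$. Hence the Jacobian is at most $\prod_j\gamma_j^{n_j}$.

Also, $\Sigma^{-1}=\sum_ib_ib_i^{\mathsf T}/\gamma_i$, where $b_i=(-\mathcal B_i,1,0,\dots,0)^{\mathsf T}$. So $\Sigma\succ I$ implies $1+\|\mathcal B_i\|^2\le\gamma_i$. It follows that

$$J_{\mathcal G}(\nu)\le C\prod_i\int_1^\infty\gamma^{-\nu/2+(d_i-n_i)/2+n_i}\,d\gamma,$$

which is finite under (3). □

**Proof of Theorem 3:** We use the following theorem of Lovász, Saks and Schrijver (1989, 2000). The vertices of a $k$-connected graph on $h$ vertices can be assigned vectors in $\mathbb R^{h-k}$ so that nonadjacent vertices get orthogonal vectors and any $h-k$ of the vectors are linearly independent.

Apply this to the subgraph, and extend the Gram matrix by an identity block. We obtain a nonzero positive semidefinite $\Sigma_0\in\mathbb L$ of rank $m-k$. Choose a nonsingular principal block of size $m-k$. For $\Sigma\in\mathbb L$ near $\Sigma_0$, let $\Phi(\Sigma)$ be the $k\times k$ Schur complement of that block. Then $\Phi(\Sigma_0)=0$, and its derivative is $X\mapsto K^{\mathsf T}XK$, where the columns of $K$ form a basis of $\ker\Sigma_0$.

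This derivative is onto the symmetric $k\times k$ matrices. Otherwise some nonzero $Z=KAK^{\mathsf T}$, with $A$ symmetric, is orthogonal to $\mathbb L$. A nonzero column of $Z$ is then a linear relation among the vectors of the non-neighbours of one vertex of the subgraph. There are at most $h-1-k$ of these, so they are independent, a contradiction.

Thus $\Phi$ is part of a coordinate system near $\Sigma_0$. Within a small fixed neighbourhood, and for small $\eta$, the set where $\eta I\prec\Phi\prec2\eta I$ has volume at least $c_1\eta^{k(k+1)/2}$. On this set, $\Sigma\succ c_2\eta I$ and $|\Sigma|\le C\eta^k$. Dilating it by $1/(c_2\eta)$ gives a subset of $\{\Sigma\succ I\}$ that contributes at least

$$c_3\,\eta^{\,k(k+1)/2-N+\nu(m-k)/2}$$

to $J_{\mathcal G}(\nu)$, for $\nu>0$. Under (4) this stays bounded away from zero as $\eta\to0$, while the subsets escape to infinity. So the integral diverges.

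For (5), Mader's theorem states that average degree at least $4j$, $j\ge1$, forces a $(j+1)$-connected subgraph (Diestel, 2017, Theorem 1.4.3). An edge is 1-connected, so we may always take $k=\lfloor\bar d/4\rfloor+1$. The concave function $k(\bar d+1-k)$ is at least $3\bar d(\bar d+1)/16$ at both ends of $[\bar d/4,\bar d/4+1]$, and $m-k\le m-1$. □

**Proof of Lemma 4:** (a) The operator $H_\Sigma$ is the Gram matrix of the derivative of $\Sigma\mapsto(Q_D)_{D\in\mathcal D_t}$. By the Cauchy–Binet formula, $(\det H_\Sigma)^{1/2}$ is at most the sum of the absolute Jacobians of the maps obtained by selecting $N$ output coordinates. There are $O((\log t)^{mN})$ such maps.

Each map takes values in $[-1,1]^N$. A preimage at which its Jacobian is nonzero is a nondegenerate solution of $N$ polynomial equations of degree at most $m$. By Bézout's theorem, each value has at most $m^N$ such preimages. By the area formula, each absolute Jacobian has integral at most $(2m)^N$.

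(b) Choose $F\in\mathcal D_t$ with $F\preceq D\preceq2F$. The resolvent identity gives

$$D^{1/2}(D+\Sigma)^{-1}=ZF^{1/2}(F+\Sigma)^{-1},\qquad Z=[I-Q_D(I-FD^{-1})]D^{1/2}F^{-1/2}.$$

Hence $Q_DX_DQ_D=Z(Q_FX_FQ_F)Z^{\mathsf T}$. The operator norm of $Z$ is at most $3\sqrt2/2<3$, which gives the factor $81$. □

**Proof of Theorem 8:** The lower bound is Lemma 1. For the upper bound, fix a critical pair $(Q,T)$. For each $v\in V$, put

$$A_v=sp[v]\cap T,\quad s_v=|A_v|,\quad F_v=\operatorname{span}\{q_u:u\in A_v\},\quad r_v=\dim F_v,\quad z_v=s_v-r_v.$$

*Step 1: selecting independent columns.* Since $0\preceq Q\preceq I$, the columns indexed by any set $S$ have rank at least $\operatorname{tr}Q_{S,S}=p|S|$. Select independent columns from $S$ greedily, in decreasing order of a nonnegative weight. The selection contains at least a fraction $p$ of each initial segment. It therefore carries at least a fraction $p$ of the total weight.

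*Step 2: bounding $\rho_2$.* Apply Step 1 to $T^c$, with weights $r_v$. Forms indexed by $T$ and by $T^c$ involve disjoint sets of variables. So the spaces $q_vF_v$, over the selected $v$, form a direct sum. Hence $\rho_2\ge p\sum_{v\notin T}r_v$.

*Step 3: bounding $\rho_1$.* Apply Step 1 to $T$, with weights $r_v+1$, obtaining $v_1,\dots,v_k$. Let $E_i^-$ and $E_i^+$ be the spans of the selected forms before and after $q_{v_i}$.

Work in the polynomial ring modulo the ideal generated by $E_i^-$. There the spaces $q_{v_j}F_{v_j}$, $j<i$, vanish, and multiplication by $q_{v_i}$ is injective. Thus

$$\rho_1\ge\sum_i\big(r_{v_i}-\dim(F_{v_i}\cap E_i^-)\big).$$

Reversing the order gives the same bound with $E_i^+$. The spaces $E_i^-$, $E_i^+$ and $\mathbb Rq_{v_i}$ form a direct sum, and $q_{v_i}\in F_{v_i}$. So the dimensions of the two intersections sum to at most $r_{v_i}-1$. Adding the two bounds,

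$$2\rho_1\ge\sum_i(r_{v_i}+1)\ge p\sum_{v\in T}(r_v+1).$$

Since $\sum_{v\in V}s_v=\sum_{u\in T}(1+d_u)$, Steps 2 and 3 give

$$R(Q,T)\le2+\frac1{|T|}\sum_{u\in T}d_u+\frac{p\sum_vz_v}{(1-p)|T|}. \tag{9}$$

*Step 4: counting dependencies.* Suppose $z_v\ge1$. The matrix $Q_{A_v,A_v}$ has trace $ps_v$ and rank $r_v\ge1$. By Cauchy–Schwarz on its eigenvalues, its squared off-diagonal entries sum to at least

$$\frac{p^2s_v^2}{r_v}-p^2s_v=p^2z_v\frac{s_v}{r_v}\ge p^2z_v\frac{\Delta+1}{\Delta}.$$

The squared off-diagonal entries of the projection $Q_{T,T}$ sum to $p(1-p)|T|$. Each pair of distinct vertices lies in at most $c$ of the sets $A_v$. Therefore

$$p^2\,\frac{\Delta+1}{\Delta}\sum_vz_v\le c\,p(1-p)|T|.$$

The last term of (9) is thus at most $c\Delta/(\Delta+1)$. As $|T|\ge2$, the average degree in (9) is at most $(\Delta+\Delta')/2$. Theorem 7 completes the proof. □

**Proof of Proposition 9:** (a) We may assume that $v$ has $k_i\ge1$ spouses in $\mathcal G_i$. Let $A$ be the vertex set of $\mathcal G_1-v$. Use as coordinates $\Sigma_{A,A}$, the $k_1$ free entries of $\sigma=\Sigma_{A,v}$, and the Schur complement $\Sigma'\in M^+(\mathcal G_2)$ of $\Sigma_{A,A}$. The Jacobian is one, and

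$$|I+\Sigma|=|I+\Sigma_{A,A}|\cdot\big|I+(\sigma^{\mathsf T}M\sigma)e_ve_v^{\mathsf T}+\Sigma'\big|,\qquad M=\Sigma_{A,A}^{-1}-(I+\Sigma_{A,A})^{-1}\succ0.$$

Integrate over $\Sigma'$ using (2), and then make a linear change of variables in $\sigma$. This gives

$$J_{\mathcal G}(\nu)=Z\,J_{\mathcal G_2}(\nu)\int_{\mathbb R^{k_1}}(1+\|x\|^2)^{(2+k_2-\nu)/2}dx,$$

where $Z\in(0,\infty]$ depends only on $\mathcal G_1$, $v$ and $\nu$. The last integral is finite because $\nu>2+k_1+k_2$. The same formula, with $\mathcal G_2$ replaced by the single vertex $v$, shows that $Z$ is finite exactly when $J_{\mathcal G_1}(\nu)$ is.

(b) Take $U=I$, and regress $Y_v$ on all other variables, with coefficients $b$ and residual variance $\gamma$. The Jacobian is $|\Sigma_{V-v,V-v}|$. The integral of (1) factors into its counterpart for $\mathcal G-v$ at exponent $\nu-2$, times

$$\int\gamma^{-\nu/2}e^{-(1+\|b\|^2)/(2\gamma)}\,db\,d\gamma.$$

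This factor is finite for $\nu>d_v+2$. Apply Lemma 1. □

**A formula used in the next two proofs.** Say that $Q$ has *partition form* if $V$ splits into classes such that columns within a class are proportional, and representatives of the classes are linearly independent. Let $a(P)$ count the other classes adjacent to class $P$.

In a critical pair with such a $Q$, the set $T$ is a union of $p|T|$ classes. Distinct products of two representatives are linearly independent, so $2\rho_1+\rho_2=\sum_{P\subseteq T}(2+a(P))$. Hence

$$R(Q,T)=\frac{\sum_{P\subseteq T}\big[\sum_{v\in P}(2+d_v)-2-a(P)\big]}{\sum_{P\subseteq T}(|P|-1)}. \tag{10}$$

**Proof of Theorem 10:** (a) Theorem 3 with $k=2$ gives divergence for $\nu\le4+2/(m-2)$. By Theorem 7, it remains to bound every rate by this number. Let $(Q,T)$ be critical and put $K=\operatorname{rank}Q$.

Suppose first that $K\le2$. There are three cases.

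- If $T=V$ and $K=1$, then $\rho_1=1$ and $R=4+2/(m-1)$.
- If $T=V$ and $K=2$, some edge joins nonproportional columns. So $\rho_1=3$ and $R=4+2/(m-2)$.
- If $T\ne V$, both diagonal blocks have rank one and $\rho_1=\rho_2=1$. Since $pm=\operatorname{tr}Q\le2$, we have $|T|=1/p\ge m/2$. So $R=4+1/(|T|-1)\le4+2/(m-2)$.

Now let $K\ge3$, and write $Q$ as the Gram matrix of nonzero vectors $g_v$. These satisfy the same linear relations as the columns $q_v$. For distinct $u,z$, let $A$ and $B$ be the two arcs from $u$ to $z$, endpoints included.

The matrix $(I+\Sigma)^{-1}$ is the covariance of an undirected Gaussian model on the cycle. By the global Markov property, its $A\times B$ block has rank at most two. This bound passes to the limit $Q$. The spans of $g_A$ and $g_B$ therefore meet in dimension at most two, so

$$\operatorname{span}g_A\cap\operatorname{span}g_B=\operatorname{span}(g_u,g_z)\quad\text{if }g_u,g_z\text{ are independent.} \tag{11}$$

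Let $Z$ be a minimal dependent set. If $|Z|\ge4$, choose $u,z\in Z$ so that the interiors of both arcs meet $Z$. By (11), the part of the relation supported inside one arc lies in $\operatorname{span}(g_u,g_z)$. This gives a smaller dependent set, a contradiction.

If $|Z|=3$, choose $z$ with $g_z\notin\operatorname{span}g_Z$. Let $u$ be the second element of $Z$ encountered on going round the cycle from $z$. By (11), the other two vectors of $Z$ lie in $\operatorname{span}(g_u,g_z)\cap\operatorname{span}g_Z=\mathbb Rg_u$, again a contradiction. So all minimal dependent sets are pairs, and $Q$ has partition form.

Suppose a class $P$ is adjacent to only one other class $P'$. Take $u\in P$ and $z$ in a third class. Both arcs meet $P'$, which contradicts (11). Thus $a(P)\ge2$ for every class, and (10) gives $R\le4$.

(b) First let $m=2j$. For $j=1$ there are no edges, and the condition is $\nu>2$, as claimed. Let $j\ge2$. The graph is $(m-2)$-connected and $2N=m^2$. With $r=m-k$, the bound (4) becomes

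$$\frac{m^2-k(k+1)}{m-k}=2m+1-r-\frac mr. \tag{12}$$

Its maximum over positive integers $r$ is attained with $2\le r\le m-1$, and exceeds $m=\Delta+2$. This proves necessity.

For sufficiency, take a critical pair, with $k=p|T|$ and $K=\operatorname{rank}Q$. We claim that $X\mapsto QXQ$ maps $\mathbb L_1\oplus\mathbb L_2$ onto the symmetric matrices that vanish on $T^c\times T^c$ and have range within that of $Q$.

Otherwise, some nonzero matrix $Z$ of this kind is orthogonal to the image. Then $QZQ$ is nonzero and is supported on missing edges that meet $T$. The missing edges are disjoint, so one of its columns is a nonzero multiple of $e_u$ for some $u\in T$. Thus $e_u$ is in the range of the projection $Q_{T,T}$. This gives $Q_{uu}=1$, contradicting $p<1$.

Hence $\rho_1=k(k+1)/2$ and $\rho_2=k(K-k)$, and

$$R=K+1+\frac{m-K-1}{1-p}.$$

If $K\ge m-1$, this is at most $m$. Otherwise it increases with $p$, and $p\le K/m$. It is then at most $(m^2-K(K+1))/(m-K)$, which is one of the values (12). Theorem 7 gives sufficiency.

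For $m>2j$, add the remaining vertices one at a time using Proposition 9(b). Each addition leaves $\delta$ unchanged. With $m'\ge2j+1$ vertices, the extra condition is $\delta>1-m'$. It holds automatically, since the stated condition implies $\delta>-2j$. □

**Proof of Theorem 11:** Choose an integer $L\ge2$ with $(\Delta+2)/(1-1/L)\le\Delta+2+\varepsilon$. Put

$$\omega=\frac{\pi}{8L},\qquad\eta=\frac{1-\cos\omega}{L},\qquad\ell=\lceil2\Delta/\eta\rceil,$$

and assume that the girth exceeds $2L\ell$. In particular, it exceeds $4L$.

By (6), a critical pair with $p\le1/L$ has rate at most $\Delta+2+\varepsilon$. We show that a critical pair $(Q,T)$ with $p>1/L$ has rate $4$. Theorem 7 then gives the result.

*Step 1: clusters are small.* Write $Q/p$ as the Gram matrix of unit vectors $g_v$. Call an edge *narrow* if the lines spanned by its two vectors meet at an angle below $\omega$, and *wide* otherwise. A *cluster* is a connected component of the graph of narrow edges on $V$.

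Since $Q^2\preceq Q$, we have $\sum_u\langle g_u,g_v\rangle^2\le1/p<L$. In a set of $2L$ vertices connected by narrow edges, all angles would be at most $\pi/4$, making this sum at least $L$. So every cluster has fewer than $2L$ vertices, and induces a tree.

*Step 2: covariances on wide edges are bounded.* Let $\tilde Q=(I+\Sigma)^{-1}$, with $\Sigma\in M^+(\mathcal G)$, run through a sequence converging to $Q$. Eventually the $2\times2$ block of $\tilde Q$ on each wide edge has least eigenvalue above $\eta$. If there are wide edges, let $uv$ maximize $M=|\Sigma_{uv}|$ among them.

Choose $h$ supported on $\{u,v\}$ so that $y=\tilde Qh$ satisfies $y_u=1$, $y_v=\pm1$ and $\Sigma_{uv}y_v=M$. Then

$$\|h\|\le\sqrt2/\eta,\qquad\|y\|^2\le h^{\mathsf T}\tilde Qh\le2/\eta,\qquad\sum_{\text{edges }ab}|y_ay_b|\le\Delta/\eta.$$

Let $S_0$ be the cluster of $u$. Form $S_{i+1}$ by adding to $S_i$ every cluster joined to it by an edge other than $uv$. Each vertex of $S_i$ can be reached from $u$ in fewer than $2L(i+1)$ steps without using $uv$. The girth assumption therefore gives $v\notin S_i$ for $i<\ell$.

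The edges other than $uv$ that leave $S_0,\dots,S_{\ell-1}$ form $\ell$ disjoint sets of wide edges. On one of them, say the one leaving $S$, the sum of $|y_ay_b|$ is at most $1/2$. Let $y_S$ agree with $y$ on $S$ and vanish elsewhere. Since $(I+\Sigma)y=h$,

$$0\le y_S^{\mathsf T}(I+\Sigma)y_S=h_u-\sum_{a\in S,\,b\notin S}\Sigma_{ab}y_ay_b\le h_u-M+\frac M2.$$

Hence $M\le2\sqrt2/\eta$.

*Step 3: the limit has partition form.* Write $\Sigma=\Sigma^\circ+E$, where $\Sigma^\circ$ keeps the diagonal blocks of the clusters. By Step 2, $E$ stays bounded. The matrix $\Sigma^\circ$ is positive definite and supported on a forest. Rooting the trees and eliminating leaves gives

$$\Sigma^\circ=\sum_vt_vf_vf_v^{\mathsf T},\qquad t_v>0,$$

where $f_v$ is a unit vector supported on $v$ and its parent, if it has one. Pass to a subsequence on which each $f_v$ converges and each $t_v$ is bounded or tends to infinity. Let $j$ count the indices of the second kind.

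For such an index, $(1+\|E\|)(I+\Sigma)\succeq t_vf_vf_v^{\mathsf T}$. So $f_v^{\mathsf T}\tilde Qf_v\le(1+\|E\|)/t_v\to0$, and the limit of $f_v$ lies in $\ker Q$. As $Q$ has no zero column, this limit has two nonzero entries, and the corresponding columns of $Q$ are proportional. We obtain $j$ distinct edges of the forest. They divide $V$ into $m-j$ connected classes of proportional columns, each within a cluster.

The quadratic form of $I+\Sigma$ stays bounded on unit vectors orthogonal to these $j$ vectors $f_v$. Hence $\operatorname{rank}Q\ge m-j$, and representatives of the classes are independent.

*Step 4: the rate.* Since the girth exceeds $4L$, each class induces a tree, and two classes are joined by at most one edge. So $a(P)=\sum_{v\in P}d_v-2(|P|-1)$. Equation (10) gives $R=4$. □
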